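\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{On the Dimension of Metrics Matched to the Binary Asymmetric Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Binary Asymmetric Channel is known to have, for every block length $n$, a matched metric: one for which nearest neighbour decoding is exactly maximum likelihood decoding. We construct such metrics in Euclidean space and bound the least possible dimension from both sides. Fix crossover probabilities $0<p<q$ with $p+q<1$, and let $\kappa=1-\ln\frac{1-p}{q}/\ln\frac{1-q}{p}$. As $n\to\infty$, the least dimension is $\Theta(2^n)$ if $\kappa$ is rational. For irrational $\kappa$ it is $\Theta(2^n/n)$ if $\kappa>1/3$, and $2^n\exp(-\Theta(n^{1-1/\ell}))$ if $\frac1{2\ell+1}<\kappa<\frac1{2\ell-1}$ with an integer $\ell\ge2$. In contrast, Euclidean dimension $O(n^5)$ suffices if ties may be broken, and dimension $n+1$ suffices, with all ties kept, if the norm may be chosen freely.
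\end{abstract}

\section{Introduction}
In \cite{fw} Firer and Walker ask which channels have a metric $d$ on the words such that
\[
\Pr(x|y)>\Pr(x|z)\iff d(x,y)<d(x,z),
\]
where $x$ is the received word and $y,z$ are possible inputs. They conjecture that the Binary Asymmetric Channel (BAC) has one for every length $n$. Poplawski \cite{pop} obtained a metric satisfying the implication from left to right, and Qureshi \cite{qur} proved the full conjecture. Both proofs build the metric by ordering pairs of words. Qureshi asks for a description of the matched metrics that would allow good ones to be selected. Cotardo and Ravagnani \cite{cr} repeat the question and give two simple discrepancy functions which order the words correctly but are not metrics.

For the symmetric channel, the cube in $\R^n$ already gives a matched metric. We ask how much room the asymmetric channel needs. Any ordering of the distances among $2^n$ points can be realized in $\R^{2^n-1}$, and worst-case or typical orderings need a dimension proportional to the number of points \cite{bl,am}. D'Oliveira and Firer \cite{df} showed that every matched metric can be replaced by a Hamming metric on longer words. They raised the problem of minimizing the length, and studied it for translation invariant metrics in \cite{df2}. We know of no earlier superpolynomial lower bound for the BAC, and of no matched Euclidean metric for it in dimension $o(2^n)$.

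Section II estimates the least dimension of a Euclidean metric compatible with a certain function on pairs of sets. This is the main work of the paper. Section III identifies that function with the likelihood order of a BAC with crossover probabilities $0<p<q$, $p+q<1$, and recalls the two notions of matching. Section IV gives the resulting quantitative form of the theorems of \cite{pop,qur} for these channels, together with bounds for Hamming and normed spaces. The Z-channel ($p=0$) is not treated. The Appendix collects the standard facts that we use about the Johnson scheme.

\section{Compatible Euclidean metrics}
Let $X$ be the family of subsets of $[n]=\{1,\dots,n\}$. We call them words and also regard them as $0/1$ vectors. The slice $X_i$ consists of the words of weight $|x|=i$. Fix $0<\kappa<1$. A pair $(x,y)$ has \emph{type} $(a,b,t)=(|x\setminus y|,|y\setminus x|,|x\cap y|)$, Hamming distance $h=a+b$, and \emph{level}
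\begin{equation}\label{sigma}
\sigma(x,y)=h+\kappa t=\kappa|x|+(1-\kappa)a+b=\Bigl(1-\frac\kappa2\Bigr)h+\frac\kappa2\bigl(|x|+|y|\bigr).
\end{equation}
The level is symmetric in $x$ and $y$. We call $(1-\kappa)a+b$ the \emph{cost} of the pair at $x$. A metric $d$ on $X$ is \emph{compatible} if, for all $x,y,z$,
\[
\sigma(x,y)<\sigma(x,z)\iff d(x,y)<d(x,z).
\]
Let $E_n(\kappa)$ be the least $N$ for which some compatible metric has the form $\|\varphi(x)-\varphi(y)\|_2$ with $\varphi:X\to\R^N$. Let $\ell\ge1$ be the integer determined by
\begin{equation}\label{ell}
(2\ell-1)\kappa\le1<(2\ell+1)\kappa .
\end{equation}
The positive constants $c,C$ and all implied constants depend only on $\kappa$. Unless stated otherwise, $n$ is large in terms of $\kappa$.

\begin{theorem}\label{main}
For fixed $0<\kappa<1$ and $n\to\infty$,
\[
E_n(\kappa)=\begin{cases}
\Theta(2^n)&\text{if $\kappa$ is rational},\\
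\Theta(2^n/n)&\text{if $\kappa$ is irrational and $\ell=1$},\\
2^n\exp\bigl(-\Theta(n^{1-1/\ell})\bigr)&\text{if $\kappa$ is irrational and $\ell\ge2$}.
\end{cases}
\]
\end{theorem}

We prove the lower bounds first. They start from the observation that ties force symmetry.

\begin{lemma}\label{inv}
Let $d$ be any compatible metric. On non-complementary pairs, $d$ depends only on the type. Consequently, if two such pairs each contain a word of weight $i$, their distances compare in the same way as their levels.
\end{lemma}
\begin{proof}
Let $y\notin\{x,x^c\}$ and put $F(\pi)=d(\pi x,\pi y)$ for $\pi\in S_n$. If $\pi'x=x$, then $(\pi x,\pi\pi'y)$ and $(\pi x,\pi y)$ have the same level, so $F(\pi\pi')=F(\pi)$. The same holds if $\pi'y=y$.

Join two coordinates when their transposition fixes $x$ or fixes $y$. A component of this graph other than $[n]$ would equal $x$ or $x^c$, and also $y$ or $y^c$, which is impossible. So these transpositions generate $S_n$ and $F$ is constant. For the second statement, permute one pair so that the two words of weight $i$ coincide.
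\end{proof}

\begin{lemma}\label{rat}
If $\kappa$ is rational, then $E_n(\kappa)\ge c2^n$.
\end{lemma}
\begin{proof}
Write $\kappa=r/s$ and let $d$ be a compatible metric from $\R^N$. If $(a,b,t)$ is a type with $t\ge2s$ and $b\ge s-r$, then
\[
(a,b,t),\qquad(a+s,\;b-s+r,\;t-s),\qquad(a+r,\;b+r,\;t-2s)
\]
are types of non-complementary pairs of the same level. The first two have the same $|x|$ and the last two have the same $|y|$. By Lemma~\ref{inv}, the first and third have the same distance. By symmetry this conclusion also holds if $t\ge 2s$ and $a\ge s-r$.

Consider the prefixes $P=1^{2s}$, $Q=1^r0^{2s-r}$ and $Q'=0^r1^r0^{2s-2r}$. For words $x,y$ of length $n'=n-2s$ put
\[
\Delta(x,y)=d(Qx,Q'y)^2-d(Px,Py)^2 .
\]
A matrix of squared distances in $\R^N$ has rank at most $N+2$, so $\operatorname{rank}\Delta\le2N+4$. The entry $\Delta(x,y)$ depends only on the type $(a,b,t)$ of $(x,y)$. It is positive when $x=y$, and by the first paragraph it vanishes when $\max(a,b)\ge s$.

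Restrict $\Delta$ to the slices whose weights are multiples of $s$ in $[n'/2-\sqrt n,\,n'/2]$. There are $O(\sqrt n)$ of them and they contain at least $c2^n$ words. The restriction is block diagonal, with one block for each slice. By Lemma~\ref{johnson}, the eigenvalue of a block on $V_k$ is a nonzero polynomial of degree less than $s$ evaluated at $\lambda_k$. The $\lambda_k$ are distinct, so each block has nullity at most $s\max_km_k$, which is $O(2^n/n)$ by \eqref{mk}. Hence $\operatorname{rank}\Delta\ge c2^n-O(2^n/\sqrt n)$.
\end{proof}

For a compatible metric and $i<n/2$, let $f_i(u)$ be the squared distance between two words of $X_i$ at Hamming distance $2u$. Such a pair has cost $(2-\kappa)u$. The function $f_i$ is increasing, and the triangle inequality gives
\begin{equation}\label{tri}
f_i(u')\le\lceil u'/u\rceil^2f_i(u)\qquad(1\le u\le u'\le i).
\end{equation}
The next lemma shows that on some slice near the middle, $f_i$ is already almost flat at $u=\ell$.

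\begin{lemma}\label{flat}
For every compatible Euclidean metric there is an integer $i\in I=[n/2-2\sqrt n,\,n/2-\sqrt n]$ with $f_i(\ell+1)\le(1+C/n)f_i(\ell)$.
\end{lemma}
\begin{proof}
All words in this proof have weight below $n/2$, so Lemma~\ref{inv} applies to all pairs.

\emph{Step 1: nearby slices.} Let $G(i,b)$ be the squared distance of a nested pair $x\subset y$ with $|x|=i$ and $|y|=i+b$. Its cost is $b$ at $x$ and $(1-\kappa)b$ at $y$. By \eqref{ell}, $(1-\kappa)b<b-1$ for $b\ge2\ell+1$. Comparing costs at the common weight of consecutive pairs gives, for $i\in I$ and $L=6\ell+3$,
\begin{equation}\label{local}
f_i(\ell+1)<G(i,2\ell+2)<G(i+2\ell+2,2\ell+1)<G(i+4\ell+3,2\ell)<f_{i+L}(\ell).
\end{equation}

\emph{Step 2: a distant slice.} Put $j=\lfloor2n/5\rfloor$ and $\varepsilon=\kappa/(4(2-\kappa))<1/4$. We claim that there are integers $u_\pm=\varepsilon j+O(\sqrt n)$ such that
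\begin{equation}\label{sandwich}
f_j(u_-)\le f_i(\ell)\le f_j(u_+)\qquad\text{for all }i\in I.
\end{equation}
Choose a direction, up or down. Start with a pair defining $f_i(\ell)$ and mark one of its words. Suppose the marked word has weight $w$ and the current pair has cost $\gamma$ at it. Let $b$ be $\gamma/(1-\kappa)$ rounded to an integer in the chosen direction. If $w-b<j$, stop. Otherwise pass to a nested pair with weights $w-b$ and $w$, and mark its lighter word, at which the cost is $b$. The level moves by less than $1$. Both the level and, by Lemma~\ref{inv}, the distance move weakly in the chosen direction.

After the first move the cost is at least $2\ell$, which exceeds $\gamma_*=1/\kappa-1$ by \eqref{ell}. Each move satisfies $b\ge\gamma/(1-\kappa)-1$, that is,
\[
b-\gamma_*\ge\frac{\gamma-\gamma_*}{1-\kappa}.
\]
Costs are at most $n$, so the process stops after $O(\log n)$ moves. At that point the level is $\kappa w+\gamma=\kappa n/2+O(\sqrt n)$, and $0\le w-j\le b-1<\gamma/(1-\kappa)$.

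The levels of pairs in $X_w\times X_j$ form a progression with difference $2-\kappa$, running from $\kappa w+(1-\kappa)(w-j)$ to $w+j$. The current level lies between these ends. So we can pass to such a pair while moving the level by less than $2$ in the chosen direction. In the same way we then pass to a pair inside $X_j$, where the levels are $\kappa j+(2-\kappa)u$ for $0\le u\le j$. The final level is $\kappa n/2+O(\sqrt n)$, so the final $u$ is $\varepsilon j+O(\sqrt n)$. Taking the least and greatest such $u$ over all $i\in I$ and both directions proves \eqref{sandwich}.

\emph{Step 3: concavity.} The map $z\mapsto(z,z^c,0^{n-2j})$ places the cube $\{0,1\}^j$ inside $X_j$ and doubles Hamming distances. Let $\hat\varphi(S)$ be the Fourier--Walsh coefficients of the embedding on this cube. Flip each bit of a uniform $z$ independently with probability $\theta$. The mean squared distance moved is
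\[
H(\theta)=\mathbb E f_j(\mathrm{Bin}(j,\theta))=2\sum_S\|\hat\varphi(S)\|^2\bigl(1-(1-2\theta)^{|S|}\bigr).
\]
Thus $H$ is concave on $[0,1/2]$ and $H(0)=0$. Also
\[
H'(\varepsilon)=j\,\mathbb E[f_j(U+1)-f_j(U)],\qquad U\sim\mathrm{Bin}(j-1,\varepsilon).
\]
The increments of $f_j$ are positive, and by Stirling's formula $U$ takes each integer value in $[u_-,u_+]$ with probability at least $c/\sqrt n$. With \eqref{tri} this gives
\[
c\sqrt n\,\bigl(f_j(u_+)-f_j(u_-)\bigr)\le H'(\varepsilon)\le H(\varepsilon)/\varepsilon\le f_j(j)/\varepsilon\le Cf_j(u_-).
\]

\emph{Step 4: averaging.} Take a progression of integers in $I$ with difference $L$ and at least $c\sqrt n$ steps. By \eqref{sandwich} and Step 3, the product of the ratios $f_{i+L}(\ell)/f_i(\ell)$ along it is at most $1+C/\sqrt n$. So one of these ratios is at most $1+C/n$. Now apply \eqref{local}.
\end{proof}

\begin{lemma}\label{low}
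For every $0<\kappa<1$ we have $E_n(\kappa)\ge c\,(2^n/n)\exp(-Cn^{1-1/\ell})$.
\end{lemma}
\begin{proof}
Let $\varphi:X\to\R^N$ give a compatible metric. Take $i$ from Lemma~\ref{flat}, write $f=f_i$, and use the notation of the Appendix. Translate $\varphi(X_i)$ to have mean zero. Its Gram matrix is then determined by the distances, so it is $S_n$-invariant. Its entries are therefore $\sum_k\nu_k\omega_k(u)$ with $\nu_k\ge0$, and $N\ge m_k$ whenever $\nu_k>0$.

We have $f(u)=2\sum_k\nu_k(1-\omega_k(u))$. The recurrence \eqref{rec} at $u=0$ and $u=\ell$ gives
\begin{align*}
2\sum_k\nu_k\lambda_k&=B_0f(1),\\
2\sum_k\nu_k\lambda_k\omega_k(\ell)&=B_\ell\bigl(f(\ell+1)-f(\ell)\bigr)-\ell^2\bigl(f(\ell)-f(\ell-1)\bigr)\le\frac Cn B_0f(1),
\end{align*}
where the inequality uses Lemma~\ref{flat} and \eqref{tri}. Hence some $k$ with $\nu_k>0$ has $\omega_k(\ell)\le C/n$.

For $u<\ell$ we have $B_u=B_0(1+O(1/n))$, with $B_0\sim n^2/4$. Since $|\omega_k|\le1$, \eqref{rec} yields $\omega_k(u+1)=\omega_k(1)\omega_k(u)+O(1/n)$. Thus $\omega_k(1)^\ell\le C/n$, and so $\omega_k(1)\le Cn^{-1/\ell}$. By \eqref{one} and $k\le i$,
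\[
n\le\xi_k^2\le Cn^{2-1/\ell}.
\]
The lower estimate in \eqref{mk} finishes the proof.
\end{proof}

We turn to the upper bounds. Levels can be extremely close to each other, so we first adjust $\kappa$. If $\kappa$ is a fraction with denominator at most $n$, let $\kappa'=\kappa$. Otherwise let $\kappa'$ be the mediant of the two consecutive Farey fractions of order $n$ that enclose $\kappa$. Then $0<\kappa'<1$, $|\kappa'-\kappa|\le1/n$, and $\kappa'$ has denominator at most $2n$. Define $\sigma'$ by \eqref{sigma} with $\kappa'$ in place of $\kappa$. A difference of levels has the form $m+\kappa m'$ with integers $m,m'$ and $|m'|\le n$. Hence, for every $n$,
\begin{equation}\label{gap}
\begin{gathered}
\sigma'(x,z)-\sigma'(x,y)\text{ has the same sign as }\sigma(x,z)-\sigma(x,y),\\
\text{and if it is positive, it is at least }1/(2n).
\end{gathered}
\end{equation}

Given unit vectors $\psi(x)\in\R^N$, put $K(x,y)=\langle\psi(x),\psi(y)\rangle$ and
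\begin{equation}\label{phi}
\varphi(x)=\Bigl(\sqrt{1-\kappa'/2}\;x,\ \sqrt{\kappa'(n+|x|)/2}\;\psi(x)\Bigr)\in\R^{n+N}.
\end{equation}
This map is injective, and for $x\ne y$ equation \eqref{sigma} gives
\begin{equation}\label{dist}
\|\varphi(x)-\varphi(y)\|^2=\kappa'n+\sigma'(x,y)-R(x,y),\qquad
R(x,y)=\kappa'\sqrt{(n+|x|)(n+|y|)}\,K(x,y).
\end{equation}
Note that $|R|\le2n|K|$. Orthonormal vectors $\psi(x)$ give a compatible metric, and passing to the affine span shows that $E_n(\kappa)\le2^n-1$. For irrational $\kappa$, less than orthogonality is needed.

\begin{lemma}\label{pert}
Let $\kappa$ be irrational. There is $\eta\in(0,1]$, depending only on $\kappa$, such that for large $n$ the map \eqref{phi} gives a compatible metric whenever $K$ is $S_n$-invariant and satisfies the following on pairs at Hamming distance $h\ge1$:
\begin{enumerate}
\item[(i)] $|K|\le n^{-2}/10$ if $h>4\ell$;
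\item[(ii)] $|K|\le\eta/n$ if $h\ge2\ell-1$;
\item[(iii)] for $h\le2\ell-2$, $K=K_h$ depends only on $h$, and $\eta\ge K_1\ge\dots\ge K_{2\ell-2}\ge0$.
\end{enumerate}
Condition (iii) is empty when $\ell=1$.
\end{lemma}
\begin{proof}
If $\sigma(x,y)=\sigma(x,z)$, the two pairs have the same type because $\kappa$ is irrational. Their distances are then equal by invariance. Now let $\sigma(x,y)<\sigma(x,z)$. The case $y=x$ is trivial, so let $h,h'\ge1$ be the Hamming distances from $x$ to $y,z$. We must show that
\[
R(x,z)-R(x,y)<\sigma'(x,z)-\sigma'(x,y).
\]
If $h,h'>4\ell$, the left side is at most $2/(5n)$ and \eqref{gap} applies.

If $\min(h,h')\le4\ell$, the right side is at least a constant $g\in(0,1]$ depending only on $\kappa$. Indeed, it is at least $1$ once $\max(h,h')$ exceeds a suitable constant. Below that constant there are finitely many possible costs, and $\kappa'\to\kappa$. Put $\eta=g/(5\ell)$.

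If $h'\ge2\ell-1$, then $R(x,z)\le2\eta$ and $R(x,y)\ge-2\eta$, which suffices. If $h'\le2\ell-2$, then $h\le h'$. For otherwise, by \eqref{ell}, the cost of $(x,y)$ at $x$ would be at least $(1-\kappa)(h'+1)\ge h'$, while that of $(x,z)$ is at most $h'$. So $K_h\ge K_{h'}\ge0$ and $\bigl||y|-|z|\bigr|\le4\ell$, whence
\[
R(x,z)-R(x,y)\le K_{h'}\sqrt{2n}\,\Bigl|\sqrt{n+|z|}-\sqrt{n+|y|}\Bigr|\le3\ell\eta<g.\qedhere
\]
\end{proof}

\begin{lemma}\label{fourier}
If $\ell\ge2$, the conditions of Lemma~\ref{pert} can be met with $N\le2^n\exp(-cn^{1-1/\ell})$.
\end{lemma}
\begin{proof}
Let $\rho=(\eta/(3n))^{1/(2\ell)}$ and draw $S\subseteq[n]$ as follows. With probability $\frac12+\rho$, include each coordinate independently with probability $(1-\rho)/2$. Otherwise include each independently with probability $(1+\rho)/2$. For $\chi_S(x)=(-1)^{|S\cap x|}$,
\begin{equation}\label{mix}
\mathbb E\,\chi_S(x)\chi_S(y)=(\tfrac12+\rho)\rho^h+(\tfrac12-\rho)(-\rho)^h=
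\begin{cases}\rho^h&h\text{ even},\\2\rho^{h+1}&h\text{ odd}.\end{cases}
\end{equation}
Let $\mathcal F=\{S:\bigl||S|-n/2\bigr|\ge\rho n/4\}$ and $\delta=\exp(-\rho^2n/8)=\exp(-cn^{1-1/\ell})$. Hoeffding's inequality gives $\Pr(S\notin\mathcal F)\le\delta$ and $|\mathcal F|\le2^{n+1}\delta$. Define
\[
\psi(x)=\bigl(\sqrt{\Pr(S\mid\mathcal F)}\;\chi_S(x)\bigr)_{S\in\mathcal F}.
\]
Then $K$ depends only on $h$ and differs from \eqref{mix} by at most $2\delta$, which is smaller than any fixed power of $1/n$. The values \eqref{mix} are positive. They equal $2\rho^2=o(1)$ at $h=1$ and decrease in steps of at least $\rho^{2\ell}$ up to $h=2\ell-1$. From there on they are at most $2\rho^{2\ell}=2\eta/(3n)$, and for $h>4\ell$ they are at most $2\rho^{4\ell+2}=o(n^{-2})$. This proves (i)--(iii).
\end{proof}

\begin{lemma}\label{specht}
If $\ell=1$, the conditions of Lemma~\ref{pert} can be met with $N=O(2^n/n)$.
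\end{lemma}
\begin{proof}
We divide the slices into groups and use mutually orthogonal spaces for different groups. So only pairs within a group need checking. For the slice $X_i$ write $\tau=|i-n/2|$, and let $T=\sqrt{(n\ln n)/2}$.

\emph{Slices with $\tau>T$.} By Hoeffding's inequality they contain at most $2^{n+1}/n$ words. Give these words orthonormal vectors.

\emph{Slices with $3\le\tau\le T$.} Group them by the sign of $i-n/2$, the residue of $i$ modulo $5$, and the integer $j=\lfloor10\tau^2/(\eta n)\rfloor$. For a group with index $j$, choose $k$ with $\xi_k^2$ nearest to $n/2+j\eta n/10$. The error in this choice is $O(T)$, so every slice of the group satisfies
\[
|\xi_k^2-\tau^2-n/2|\le\eta n/10+o(n).
\]
This has three consequences. First, $\xi_k\ge\tau+1/2$, that is, $k\le\min(i,n-i)$. Second, $|\omega_k(1)|\le\eta/n$ by \eqref{one}. Third, $m_k\ge c\binom ni/\sqrt n$ by \eqref{stir}.

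Put $\psi(x)=e_k(x)\in V_k$ on the whole group. By \eqref{overlap}, a pair of type $(a,b,t)$ in the group has
\[
|K|\le Cn^{1/4}\left[\binom{|x|}{a}\binom{n-|x|}{b}\right]^{-1/2}\le Cn^{1/4-\min(5,D)/2},
\]
where $D=\min(a,|x|-a)+\min(b,n-|x|-b)$. This $D$ is the Hamming distance from $y$ to the set $\{\emptyset,[n],x,x^c\}$. The weights of $x$ and $y$ lie on the same side of $n/2$, at distance between $3$ and $T$ from it. So $y$ is at distance at least $6$ from $\emptyset$, $[n]$ and $x^c$, and $\min(5,D)=\min(5,h)$.

For $h\ge5$ we get $|K|=O(n^{-9/4})$. If $1\le h\le4$, then $|x|=|y|$ because the weights agree modulo $5$. In that case either $h=2$ and $K=\omega_k(1)$, or $h=4$ and $|K|=O(n^{-7/4})$. So (i) and (ii) hold. There are at most ten groups for each $j$, and by \eqref{mk} their total dimension is at most
\[
C\frac{2^n}{n}\sum_{j\ge0}\sqrt{j+1}\,e^{-cj}=O(2^n/n).
\]

\emph{Slices with $\tau<3$.} There are at most six, and each forms its own group. By complementation assume $i\le n/2$. The projectors of Lemma~\ref{johnson} sum to the identity, so $\sum_k\mu_k=1$ and $\sum_k\mu_k\omega_k(u)=0$ for $u\ge1$. Carath\'eodory's theorem in $\R^6$ gives a probability vector $(\nu_k)$ with at most seven nonzero entries such that
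\[
\sum_k\nu_k\omega_k(u)=0\quad(u=1,2,i-2,i-1,i),\qquad
\sum_k\nu_k\mu_k^{-1/2}=\sum_k\mu_k^{1/2}\le\sqrt n .
\]
Put $\psi(x)=\bigoplus_k\sqrt{\nu_k}\,e_k(x)$. This uses at most $7\max_km_k=O(2^n/n)$ dimensions. At Hamming distance $2u$, $K$ vanishes for the five listed values of $u$. For $3\le u\le i-3$, \eqref{overlap} gives $|K|\le\sqrt n\,\bigl[\binom iu\binom{n-i}u\bigr]^{-1/2}=O(n^{-5/2})$.

In all three cases $K$ is $S_n$-invariant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
For rational $\kappa$, combine Lemma~\ref{rat} with $E_n(\kappa)\le2^n-1$. For irrational $\kappa$, the lower bound is Lemma~\ref{low} and the upper bound follows from Lemmas~\ref{pert}--\ref{specht}. When $\ell\ge2$, the factor $c/n$ of Lemma~\ref{low} is absorbed in the exponential.
\end{proof}

\section{Relation to the channel}
The BAC acts independently on $n$ bits, with $\Pr(1|0)=p$ and $\Pr(0|1)=q$. We assume that $0<p<q$ and $p+q<1$. The case $p>q>0$ reduces to this one by exchanging the symbols. The condition $p+q<1$ is necessary for a matched metric to exist \cite{qur}.

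\begin{definition}
A metric $d$ is \emph{weakly matched} to the channel if $\Pr(x|y)>\Pr(x|z)$ implies $d(x,y)<d(x,z)$ for all words $x,y,z$. It is \emph{matched} if the converse holds as well.
\end{definition}

The first property is the one established in \cite{pop}, and the second is that of \cite{fw,qur}. Under the first, every nearest codeword is a most likely one. Under the second, the two decoders return the same list for every code and every received word.

Put
\begin{equation}\label{kappa}
\alpha=\ln\frac{1-p}{q},\qquad\beta=\ln\frac{1-q}{p},\qquad\kappa=1-\frac\alpha\beta .
\end{equation}
We have $\alpha>0$, and $\alpha<\beta$ because $q(1-q)-p(1-p)=(q-p)(1-p-q)>0$. So $0<\kappa<1$. Identify a channel word with the set of its \emph{zero} positions. For a pair of type $(a,b,t)$,
\begin{equation}\label{lik}
\Pr(x|y)=\Pr(x|x)\,e^{-\alpha a-\beta b}=\Pr(x|x)\,e^{\beta\kappa|x|}\,e^{-\beta\sigma(x,y)} .
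\end{equation}
Hence the matched metrics are exactly the compatible metrics of Section II.

\begin{remark}
Up to an increasing affine map, $\sigma$ is the symmetric discrepancy of \cite{cr}, and \eqref{lik} is a form of their Lemma 1.4. The ratio $\alpha/\beta$ is the parameter by which \cite{qcrf} classifies BACs with the same decoder. Our replacement of $\kappa$ by $\kappa'$ is an instance of that equivalence.
\end{remark}

\section{Dimension of metrics matched to the Binary Asymmetric Channel}
We can now state the result for the channel.

\begin{theorem}\label{bac}
Fix $0<p<q$ with $p+q<1$, and define $\kappa$ by \eqref{kappa} and $\ell$ by \eqref{ell}. For every $n$, the function equal to $\sigma(x,y)$ for $x\ne y$ and to $0$ for $x=y$ is a metric matched to the BAC of length $n$. As $n\to\infty$, the following hold.
\begin{enumerate}
\item The least dimension of a Euclidean space carrying a matched metric is $E_n(\kappa)$. It is $\Theta(2^n)$ for rational $\kappa$, $\Theta(2^n/n)$ for irrational $\kappa>1/3$, and $2^n\exp(-\Theta(n^{1-1/\ell}))$ for irrational $\kappa<1/3$.
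\item The least length of a binary Hamming space carrying a matched metric lies between $E_n(\kappa)$ and $O(n^22^n)$. In particular it is $2^{n(1+o(1))}$.
\item The least dimension of a real normed space carrying a matched metric lies between $cn$ and $n+1$.
\item There is a weakly matched Euclidean metric in dimension $O(n^5)$.
\end{enumerate}
\end{theorem}
\begin{proof}
By the last expression in \eqref{sigma}, the stated function is a positive combination of the Hamming metric and the pseudometric equal to $|x|+|y|$ for $x\ne y$. So it is a metric. It is matched by \eqref{lik}, since $\sigma(x,x)<\sigma(x,y)$ for $y\ne x$.

1) This is Theorem~\ref{main} together with \eqref{lik}.

2) The square root of a Hamming metric of length $N$ is a Euclidean metric in $\R^N$ with the same order of distances. This gives the lower bound. For the upper bound write $\kappa'=r/s$ with $s\le2n$. Encode $x$ by $2s-r$ copies of $x$, followed by one block of length $r|z|$ for each $z\in X$. The block of $z$ is filled with ones if $z=x$ and with zeros otherwise. The total length is $O(n^22^n)$. Distinct words $x,y$ are sent to distance $(2s-r)h+r(|x|+|y|)=2s\,\sigma'(x,y)$, so the metric is matched by \eqref{gap}.

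3) Gerencs\'er and Harangi \cite{gh} proved that $\R^m$ contains $2^{m-1}+1$ points of which any three form an acute triangle. Take $2^n$ such points $v_x\in\R^{n+1}$, indexed by $x\in X$. For $x\ne y$, the functional $\langle v_x-v_y,\cdot\rangle$ has on these points a unique maximum at $v_x$ and a unique minimum at $v_y$. So among all differences of two of the points it is maximized only by $v_x-v_y$. For small $\varepsilon>0$ these finitely many strict inequalities persist for the vectors
\[
\frac{v_x-v_y}{1+\varepsilon\sigma(x,y)},\qquad x\ne y .
\]
Their convex hull is centrally symmetric, so it is the unit ball of a norm on its span. Each of the vectors maximizes a nonzero functional on this ball and thus has norm $1$. Hence $\|v_x-v_y\|=1+\varepsilon\sigma(x,y)$ for $x\ne y$, and this metric is matched.

Conversely, take a matched metric from a normed space of dimension $N$, and let $j=\lfloor2n/5\rfloor$. By the Gilbert--Varshamov bound, $\{0,1\}^j$ contains a code with at least $2^{cn}$ words and minimum distance at least $j/4$. Place it in $X_j$ as in Step 3 of Lemma~\ref{flat}. By \eqref{tri}, its distances lie in $[\delta,4\delta]$, where $\delta^2=f_j(\lceil j/4\rceil)$. The open balls of radius $\delta/2$ around its points are disjoint and lie in a ball of radius $9\delta/2$. Comparing volumes gives $2^{cn}\le9^N$.

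4) We use random almost orthogonal vectors, in the manner of \cite{jl}. Let $N=300n^5$ and choose the $\psi(x)$ independently and uniformly from $\{\pm N^{-1/2}\}^N$. By Hoeffding's inequality, a given pair of distinct words has $|K|>n^{-2}/10$ with probability at most $2e^{-3n/2}$. There are fewer than $4^n/2$ such pairs, so for some choice all of them have $|R|\le1/(5n)$. By \eqref{gap} and \eqref{dist}, the map \eqref{phi} then preserves every strict inequality $\sigma(x,y)<\sigma(x,z)$.
\end{proof}

\begin{remark}
For $(p,q)=(1/7,3/7)$ we have $\kappa=1/2$, and the Euclidean dimension is $\Theta(2^n)$. For $(p,q)=(0.1,0.2)$ we have $\kappa=1-\ln4.5/\ln8\approx0.277$, which is irrational, and the dimension is $2^ne^{-\Theta(\sqrt n)}$. For $\ell\ge2$ we have not determined the constant in the exponent. Poplawski \cite{pop} suggested studying the relation between the two notions of matching. Parts 1) and 4) show that in Euclidean dimension they are exponentially far apart on every channel covered by Theorem~\ref{bac}.
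\end{remark}

\appendices
\section{Facts on the Johnson scheme from \cite{del,bi}}
For $0\le k\le n/2$ put
\[
m_k=\binom nk-\binom n{k-1},\qquad\lambda_k=k(n+1-k),\qquad\xi_k=\frac{n+1}2-k .
\]
Fix a slice $X_i$ and put $\mu_k=m_k/\binom ni$ and $B_u=(i-u)(n-i-u)$. An $S_n$-invariant matrix on $X_i$ has entries $M(u)$, where $2u$ is the Hamming distance between the row word and the column word. The following lemma is standard.

\begin{lemma}\label{johnson}
There are pairwise non-isomorphic irreducible real orthogonal representations $V_k$ of $S_n$, of dimension $m_k$ and independent of $i$, such that $\R^{X_i}$ is the orthogonal sum of one copy of each $V_k$ with $k\le\min(i,n-i)$. The projector onto the copy of $V_k$ has entries $\mu_k\omega_k(u)$, where $\omega_k$ depends on $i$, $\omega_k(0)=1$ and $|\omega_k(u)|\le1$. An invariant matrix $M$ acts on this copy as the scalar $\sum_uM(u)\binom iu\binom{n-i}u\omega_k(u)$. Moreover,
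\begin{equation}\label{rec}
\lambda_k\omega_k(u)=B_u\bigl(\omega_k(u)-\omega_k(u+1)\bigr)+u^2\bigl(\omega_k(u)-\omega_k(u-1)\bigr).
\end{equation}
In particular, for $u\le\min(i,n-i)$, $\omega_k(u)$ is a polynomial of degree exactly $u$ in $\lambda_k$.
\end{lemma}

Taking $u=0$ in \eqref{rec} gives, for $0<i<n$,
\begin{equation}\label{one}
\omega_k(1)=1-\frac{\lambda_k}{B_0}=\frac{\xi_k^2-(i-n/2)^2-n/2-1/4}{i(n-i)} .
\end{equation}

For $k\le|x|\le n-k$, project the indicator function of $x$ onto the copy of $V_k$ in its slice and normalize it. Carry the result to $V_k$ by an isometric intertwiner fixed for that slice. This gives unit vectors $e_k(x)\in V_k$ with $e_k(\pi x)=\pi e_k(x)$, and within a slice their inner products are $\omega_k(u)$. Parseval's identity gives $\sum_{y\in X_i}\langle v,e_k(y)\rangle^2=1/\mu_k$ for every unit vector $v\in V_k$. Take $v=e_k(x)$ and keep only the terms for which $(x,y)$ has a given type $(a,b,t)$. These terms are equal, so whether or not $|x|=|y|$,
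\begin{equation}\label{overlap}
\binom{|x|}{a}\binom{n-|x|}{b}\,\langle e_k(x),e_k(y)\rangle^2\le\frac1{m_k}\binom n{|y|}.
\end{equation}

Finally, direct calculation and Stirling's formula give
\begin{equation}\label{stir}
m_k=\frac{2\xi_k}{n-k+1}\binom nk,\qquad
\binom nw=\Theta\Bigl(\frac{2^n}{\sqrt n}\,e^{-2(w-n/2)^2/n}\Bigr)\quad\text{for }|w-n/2|\le n^{3/5},
\end{equation}
and
\begin{equation}\label{mk}
c\,\frac{2^n\xi_k}{n^{3/2}}\,e^{-C\xi_k^2/n}\le m_k\le C\,\frac{2^n\xi_k}{n^{3/2}}\,e^{-c\xi_k^2/n}.
\end{equation}
In particular $\max_km_k=O(2^n/n)$.

\end{document}
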